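# Incomplete learning of delayed effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an optimizing Bayesian decision maker (DM) learns how the effects of her decisions are spread over time. Actions range over a cube, payoffs are smooth with fading memory, and no payoff shock is seen before acting. The prior is restricted only by a moment condition. Signals have common support and respond to the action taken $j$ periods ago with a weight $w_j$ such that $\sum_j\sqrt j\,w_j<\infty$. If payoffs are strongly concave with bounded curvature and the DM is sufficiently patient, then almost surely she never separates states that agree on the long-run effect of every action. Any discount factor suffices when past actions enter payoffs linearly. The conclusion extends to every Nash equilibrium among finitely many such agents who interact only through information. Without concavity, for any discount factor and generic payoffs, a DM who is uncertain about timing almost surely does not both settle on an action and learn the state. A two-state Gaussian model shows that, for weights $j^{-r}$, the boundary $r=3/2$ is exact.

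Keywords: Bayesian learning, incomplete learning, delayed effects, turnpike, learning-by-experimentation

JEL: C11, C61, D83

## 1 Introduction

Many decisions take effect slowly, and those who take them often know less about the speed of the effect than about its eventual size. For instance:

- A consumer may know how frequent her cravings would be under any steady level of consumption, but not how quickly a habit builds up or wears off.
- A firm may know the sales that each permanent advertising budget supports, but not how fast goodwill depreciates.
- A central bank may know that steady inflation leaves unemployment unchanged, but not the size or duration of the response to a change in inflation.

The missing information matters. An agent who discounts the future weighs early consequences more than late ones, so even her long-run choice depends on their timing. The information is also within her reach, since changes in her action produce it. We ask whether she ends up with it.

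Bose, Magdalinos and Makris (2021) study a decision maker (DM) whose past decisions affect her data through a stock with a known law of motion. They show that, under a threshold rule, she learns the strength of this effect exponentially fast. We let the whole dependence on the past be unknown and derive behaviour from optimization. We call the distribution of the data under constant actions the *long-run response*, and we call whatever else is unknown the *timing*.

Throughout, actions range over a cube, payoffs are smooth with fading memory, and no payoff shock is seen before acting. In the first two results below, signals have common support and their dependence on old actions fades sufficiently fast.

1. Suppose that payoffs are strongly concave with bounded curvature, and that either the DM is sufficiently patient or past actions enter payoffs linearly. Then, with probability one, the data never rule out any timing. Even if she were told the long-run response, her limit belief would have the same null sets as her conditional prior (Theorem 2(i)). The same holds for the pooled data of finitely many such agents with purely informational externalities (Corollary 2).
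2. Drop concavity, fix any discount factor, and suppose that timing is uncertain. For almost every choice of a linear subsidy and two adjustment-cost coefficients, the probability that actions converge and learning is complete is zero (Theorem 2(ii)).
3. Consider a two-state Gaussian distributed-lag model whose lag differences are eventually of one sign, and in which the DM wants to leave the status quo. She learns the state if and only if a single permanent change of action would reveal it (Theorem 3).

We also give an example in which an impatient DM learns the state with probability one and a patient DM learns it with probability zero (Proposition 3).

The reason for these results is that information about timing accrues with the *squared changes* in actions. The DM changes her action because her belief has moved, because she is still adjusting to the past, or because she is experimenting. Beliefs form a martingale, so their squared revisions have a finite sum. We show that the other two sources of variation are square-summable as well. This is the main step, since past actions affect payoffs, the problem need not be concave, and the optimal policy need not be continuous.

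Section 2 reviews earlier work and Section 3 sets out the model. Section 4 describes optimal experimentation, Section 5 connects it to beliefs, and Section 6 contains the main results. The longer proofs are in the appendices.

## 2 Related Literature

That a discounting Bayesian may stop short of the truth is known from Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), Kiefer and Nyarko (1989), Aghion et al. (1991) and Brezzi and Lai (2000). In these papers the data depend on the current action, and what goes unlearned is the response to actions that are not taken in the limit. Our results apply even when the long-run response to every action is known.

The closest results are those of Kaji, Kandori and Yamamoto (2026a,b). They consider a static regression with unknown intercept and slope, a Gaussian prior and Gaussian noise. They prove that at regular parameters the slope is almost surely not learned, for every discount factor. Their analysis uses conjugate updating, and they note that outside data or other agents could change the conclusion. We identify a different obstruction. It requires no Gaussian structure, allows many actions and infinitely many parameters, and survives outside information about the long-run response. Neither result implies the other.

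Fryer and Harms (2018) and Bose, Magdalinos and Makris (2021) let information depend on past experimentation. Our model does not contain that of the latter paper, and our results do not contradict it. Its two states differ in their long-run response. Moreover, its binary action reacts to a payoff shock observed in each period, which keeps the stock moving. Its authors propose an extension to several agents, and Corollary 2 treats that question in our environment. Li and Pei (2020) study an agent with a dogmatically wrong belief about lags, whereas our agent's model is correctly specified.

We borrow several ideas. Rosenberg, Solan and Vieille (2010) bound total experimentation, for payoffs that depend only on the current action, by comparing the optimal policy with one that stops learning. Rosenberg, Solan and Vieille (2009) use that bound in networks. Lemma 2 is a version of their comparison for history-dependent payoffs. The concave case adapts the value-loss method of turnpike theory (Cass and Shell (1976), McKenzie (1976), Scheinkman (1976)). Square-summability of the revisions of an estimate is a familiar tool in adaptive control (Goodwin and Sin (1984)). Finally, we pass from actions to beliefs by the criterion of Kabanov, Liptser and Shiryaev (1977).

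## 3 Model

In each period $t\ge1$ the DM chooses $d_t\in A=[0,1]^n$. A status quo was in place beforehand, so $d_t=d_0$ for $t\le0$. The history of actions is $d^t=(d_t,d_{t-1},\dots)$. A typical history is written $y=(y_0,y_1,\dots)$, where $y_j$ is the action taken $j$ periods ago. We write $[a]$ for a sequence whose entries all equal $a$.

The state $\theta$ is drawn from a prior $\mu_0$ on $\Theta$. After choosing $d_t$, the DM observes a signal $x_t$ whose distribution, given $\theta$ and the past, is $Q_\theta(\cdot\,|\,d^t)$. She may also receive outside signals. All state and signal spaces are standard Borel.

Her mean flow payoff, given $\theta$ and everything observed up to the choice of $d_t$, is $u(\theta,d^t)$. This formulation excludes transitory payoff shocks that are seen before acting. Realised payoffs, if observed, are part of $x_t$. A policy, possibly randomised, is *optimal* if it maximizes
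$$\mathbb E\sum_{t\ge1}\delta^{t-1}u(\theta,d^t),\qquad \delta\in(0,1).$$

For some $\rho\in(0,1)$, we measure histories by the norm $\|y\|^2=\sum_{j\ge0}\rho^j|y_j|^2$.

**Assumption A.** We have $u(\theta,y)=\langle\phi(\theta),\psi(y)\rangle$, where $\phi$ and $\psi$ take values in a separable Hilbert space $\mathcal H$, and $\phi$ is measurable with $\mathbb E|\phi(\theta)|^2<\infty$. With respect to $\|\cdot\|$, the first two derivatives of $\psi$ are bounded by a constant $L$, and the second derivative is Lipschitz.

Derivatives are understood as bounded multilinear maps for which Taylor's formula holds along segments of feasible histories. The smoothness requirement holds for some $\rho$ if $\psi$ and its partial derivatives up to order three are continuous, with the derivatives decaying geometrically in the lags. This covers smooth functions of a stock $h_{t+1}=g(h_t,d_t)$, where $g$ is smooth and a contraction in $h$.

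The inner-product form is automatic when $\Theta$ is finite or payoffs are linear in finitely many unknown coefficients. It also covers payoffs that are sufficiently smooth in a parameter ranging over a cube: take $\mathcal H$ to be a Sobolev space and let $\phi(\theta)$ represent evaluation at $\theta$.

Let $\mathcal F_t$ be the DM's information when she chooses $d_t$, including $d_t$ itself, and let $\mathbb E_t$ be the conditional expectation given $\mathcal F_t$. The payoff-relevant part of her belief is $m_t=\mathbb E_t\phi(\theta)$. This martingale converges *a.s.* to a limit $m_\infty$. Since its increments are orthogonal,
$$\sum_{t\ge1}\mathbb E|m_{t+k}-m_t|^2\le k\,\mathbb E|\phi(\theta)|^2,\qquad k\ge0.\tag{3.1}$$

Some of our results use concavity.

**Assumption B.** There are $\alpha>0$ and $\beta\ge0$ with the following properties. For every $\theta$, the function $u(\theta,y)+\alpha|y_0|^2$ is concave in $y$, and
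$$|D^2_yu(\theta,y)[z,z']|\le\beta\|z\|\|z'\|\quad\text{whenever }z'_0=0.\tag{3.2}$$
Moreover,
$$(1-\delta)\rho\beta^2<(1-\rho)^3\alpha^2.\tag{3.3}$$

Given the rest of the assumption, (3.3) holds for all $\delta$ close to one. If past actions enter the payoff only through an additive linear term, then $\beta=0$ and (3.3) holds for every $\delta$.

**Example.** Let $n=1$ and $x_t\in\{0,1\}$, with
$$\mathbb P(x_t=1\,|\,\theta,d^t)=p+qh_t,\qquad h_{t+1}=\gamma h_t+(1-\gamma)d_t,\qquad h_1=d_0.$$
This is the signal of Bose, Magdalinos and Makris (2021), with the persistence $\gamma$ of the stock now unknown. The state $\theta=(p,q,\gamma)$ lies in a compact set on which $p,q>0$, $p+q<1$ and $0\le\gamma<1$. The payoff is $d_t-d_t^2/2-x_t$, the enjoyment of consumption less the cost of a craving. Assumptions A and B hold for every $\delta$, with $\alpha=1/2$ and $\beta=0$. A DM who knew $\theta$ would always choose
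$$1-\frac{q\delta(1-\gamma)}{1-\delta\gamma},\tag{3.4}$$
which is strictly increasing in $\gamma$.

## 4 Optimal Experimentation

For $m\in\mathcal H$ let $U_m(y)=\langle m,\psi(y)\rangle$. A *plan* is a deterministic sequence $c=(c_0,c_1,\dots)$ of future actions, and we write $|c|_\delta^2=\sum_k\delta^k|c_k|^2$. The value of a plan after history $y$, and the value of the best plan, are
$$\Pi_m(c\,|\,y)=\sum_{k\ge0}\delta^kU_m(c_k,\dots,c_0,y),\qquad W_m(y)=\max_c\Pi_m(c\,|\,y).$$
The only consequence of optimality that we use is
$$\mathbb E_t\sum_{k\ge0}\delta^ku(\theta,d^{t+k})\ge W_{m_t}(d^{t-1})\quad a.s.\text{ for all }t\ge1.\tag{4.1}$$
If (4.1) failed, the DM could gain by switching, on an event in $\mathcal F_t$, to one of a countable dense set of plans.

An action $a$ is a *steady state* for $m$ if the plan $[a]$ maximizes $\Pi_m(\cdot\,|\,[a])$. Let $\partial_i$ denote the gradient with respect to $y_i$, and let $U_{ij}$ be the $n\times n$ matrix $\partial_i\partial_jU_m([a])$. Define
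$$G_m(a)=\sum_{i\ge0}\delta^i\partial_iU_m([a]),\qquad \Phi(\zeta)=\sum_{i,j\ge0}\delta^iU_{ij}\zeta^{i-j}.$$
The gradient of $\Pi_m(c\,|\,[a])$ with respect to $c_k$ at $c=[a]$ is $\delta^kG_m(a)$. Hence every steady state satisfies
$$G_m(a)\cdot(a'-a)\le0\quad\text{for all }a'\in A.\tag{4.2}$$

Call coordinate $l$ *free* if $0<a^l<1$. Let $\Phi_F$ be the submatrix of $\Phi$ formed by the free rows and columns. A steady state is *regular* if:

**(R1)** for some $\alpha>0$ and all plans $c$, $\ \Pi_m([a]\,|\,[a])-\Pi_m(c\,|\,[a])\ge\alpha|c-[a]|_\delta^2$;

**(R2)** $G^l_m(a)\ne0$ for every coordinate $l$ that is not free;

**(R3)** $\Phi_F(\zeta)$ is invertible for every complex $\zeta$ with $|\zeta|=1$.

These conditions exclude ties, constraints that only just bind, and unit roots of the linearised Euler equation. They do not require the steady state to be unique or stable.

**Theorem 1.** *Let Assumption A hold, and let the actions satisfy (4.1) for some filtration $(\mathcal F_t)$ to which they are adapted.*

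(i) *Under Assumption B there is a Lipschitz map $f:\mathcal H\to A$ such that $f(m)$ is the unique steady state for each $m$ in the closed convex hull of $\phi(\Theta)$, and*
$$\mathbb E\sum_{t\ge1}|d_t-f(m_t)|^2<\infty.$$

(ii) *Without Assumption B, there is a countable family of Lipschitz maps $f:\mathcal H\to A$ with the following property. Almost surely, if $d_t$ converges to a regular steady state for $m_\infty$, then $\sum_t|d_t-f(m_t)|^2<\infty$ for some $f$ in the family.*

The proof is in Appendix A. By (3.1), either conclusion gives $\sum_t|d_{t+1}-d_t|^2<\infty$. This is much stronger than convergence. A DM who alternated around her limit action with amplitude $t^{-1/2}$ would also converge, and her average loss from doing so would vanish, yet her squared changes would have an infinite sum. Theorem 1 rules out even this much experimentation.

To see how restrictive regularity is, add a subsidy $\lambda\in\mathbb R^n$ and adjustment costs with coefficients $\kappa=(\kappa_1,\kappa_2)\in\mathbb R^2$:
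$$u^{\lambda,\kappa}(\theta,y)=u(\theta,y)+\lambda\cdot y_0-\kappa_1|y_0-y_1|^2-\kappa_2|y_0-y_2|^2.\tag{4.3}$$
These payoffs again satisfy Assumption A, after adding one dimension to $\mathcal H$.

**Proposition 1.** *Let Assumption A hold.*

(i) *Under (4.1), almost surely, if $d_t$ converges then its limit is a steady state for $m_\infty$.*

(ii) *For Lebesgue-almost every $(\lambda,\kappa)$ and $\mu_0$-almost every $\theta$, all steady states of the payoff $u^{\lambda,\kappa}(\theta,\cdot)$ are regular.*

The proof is in Appendix B.

## 5 Learning

The *long-run response* in state $\theta$ is the map $a\mapsto Q_\theta(\cdot\,|\,[a])$. Fix a measurable statistic $s(\theta)$, with values in a standard Borel space, that determines it:
$$s(\theta)=s(\theta')\ \Longrightarrow\ Q_\theta(\cdot\,|\,[a])=Q_{\theta'}(\cdot\,|\,[a])\ \text{ for all }a\in A.\tag{5.1}$$
In the Example we take $s=(p,q)$. Let $H$ denote the Hellinger distance.

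**Assumption C.**

(a) For all $\theta,\theta'$ and $y$, the distributions $Q_\theta(\cdot\,|\,y)$ and $Q_{\theta'}(\cdot\,|\,y)$ have the same null sets.

(b) There are weights $w_j\ge0$ with $\sum_j\sqrt j\,w_j<\infty$, and finite constants $C_\theta$, such that
$$H\big(Q_\theta(\cdot\,|\,y),Q_\theta(\cdot\,|\,y')\big)\le C_\theta\sum_{j\ge0}w_j|y_j-y'_j|.$$

(c) The distribution of any outside signal, given the past, depends on $\theta$ only through $s(\theta)$.

The Example satisfies this assumption with geometric weights. Part (c) allows the DM to be told $s(\theta)$, at once or gradually.

Learning is *complete* if the limit posterior $\mathbb P(\theta\in\cdot\,|\,\mathcal F_\infty)$ is a point mass. *Timing is uncertain* if the conditional prior $\mathbb P(\theta\in\cdot\,|\,s(\theta))$ is almost surely not a point mass. *Timing remains unlearned* if
$$\mathbb P(\theta\in\cdot\,|\,\mathcal F_\infty,s(\theta))\quad\text{and}\quad\mathbb P(\theta\in\cdot\,|\,s(\theta))\quad\text{have the same null sets.}\tag{5.2}$$
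Under (5.2) the data may shift weight among timings, but they eliminate none. With countably many states, each state of positive prior probability that has the true value of $s$ keeps positive probability in the limit. When timing is uncertain, (5.2) and complete learning are almost surely incompatible.

We use the following result of Kabanov, Liptser and Shiryaev (1977); see also Shiryaev (1996, Chapter VII, §6).

**Hellinger criterion.** *Let $P$ and $P'$ be two laws for a sequence of observations. Suppose that, after every finite history, their conditional distributions for the next observation have the same null sets. Let $H_t$ be the Hellinger distance between these conditional distributions at step $t$. Then $P$ and $P'$ are equivalent on the event $\{\sum_tH_t^2<\infty\}$ and mutually singular on its complement.*

**Proposition 2.** *Let Assumptions A and C hold, and let $f:\mathcal H\to A$ be Lipschitz. Under any policy, timing remains unlearned almost surely on the event $\{\sum_t|d_t-f(m_t)|^2<\infty\}$.*

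The proof is in Appendix C. The factor $\sqrt j$ in Assumption C comes from (3.1), which bounds the sum of the squared $j$-period revisions of a belief by a multiple of $j$.

## 6 Asymptotic Learning

**Theorem 2.** *Let Assumptions A and C hold.*

(i) *If Assumption B holds, then under every optimal policy, almost surely, actions converge and timing remains unlearned.*

(ii) *Suppose that timing is uncertain, and fix any $\delta\in(0,1)$. For Lebesgue-almost every $(\lambda,\kappa)$, every optimal policy for the payoff (4.3) satisfies*
$$\mathbb P(\text{actions converge and learning is complete})=0.$$

*Proof.* For (i), Theorem 1(i) gives $\sum_t|d_t-f(m_t)|^2<\infty$ *a.s.* Hence $d_t\to f(m_\infty)$, and Proposition 2 applies.

For (ii), take $(\lambda,\kappa)$ as in Proposition 1(ii), and consider the event in the statement. Almost surely on this event, $m_\infty=\phi(\theta)$. By Proposition 1, the limit action is then a regular steady state for $m_\infty$. By Theorem 1(ii) and Proposition 2, applied to each map in the countable family, timing remains unlearned. Since timing is uncertain, the event is null. ∎

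The failure to learn affects what the DM ends up doing. Under Assumption B, let $a^*(\theta)=f(\phi(\theta))$. This is the action to which a DM who knew $\theta$ would converge.

**Corollary 1.** *Let Assumptions A, B and C hold. Suppose that the conditional distribution of $a^*(\theta)$ given $s(\theta)$ almost surely has no atoms. Then $\mathbb P(\lim_td_t=a^*(\theta))=0$ under every optimal policy.*

*Proof.* Condition on $\mathcal F_\infty$ and $s(\theta)$. The limit action is then fixed, while by (5.2) the distribution of $a^*(\theta)$ still has no atoms. ∎

In the Example, suppose that $\gamma$ has a density given $(p,q)$. By (3.4), the consumer almost surely converges to the wrong level of consumption. This holds for every discount factor, and even if she knows $p$ and $q$.

Now consider finitely many agents with a common state, prior and statistic $s$. Each has her own actions, payoff, discount factor and signals, as in Section 3. An agent's payoff and signal distribution depend only on $\theta$ and her own actions, and signals are independent across agents given $\theta$ and the past. Agents have perfect recall. They may observe any of the others' past actions or signals, and they may exchange messages.

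**Corollary 2.** *Suppose that each agent's payoff and signals satisfy Assumptions A, B and C(a)–(b), and that any information from outside the group satisfies C(c). Then in every Nash equilibrium timing almost surely remains unlearned, even when $\mathcal F_\infty$ in (5.2) is the pooled information of all agents.*

*Proof.* An agent's payoff from a fixed plan does not depend on how the others react. So (4.1) holds in equilibrium for her own filtration, and Theorem 1(i) applies to her. Step 1 of the proof of Proposition 2 shows that the event $\Omega_0$ defined there has probability one for her actions. On the intersection of these finitely many events, the squared Hellinger distances of all agents' signals have a finite sum for any two states with the same $s$. Actions and messages contribute nothing to this sum. Step 2 of that proof therefore applies to the pooled data. ∎

We next show that the memory condition in Assumption C marks a real boundary. Let $n=1$, let there be no outside signals, and let
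$$x_t=\sum_{j\ge0}\theta_jd_{t-j}+\varepsilon_t,\tag{6.1}$$
with i.i.d. standard normal errors. The payoff is $b(d_t)-x_t$, where $b$ is $C^3$ and $b''<0$ on $[0,1]$. There are two states $\theta$ and $\theta'$, each of positive prior probability. They are absolutely summable sequences with the same sum, so they have the same long-run response. Put
$$\Delta_j=\theta_j-\theta'_j,\qquad T_k=\sum_{j>k}\Delta_j.$$
After a permanent unit increase in the action, the mean signals in the two states differ by $-T_k$ at horizon $k$. By the Hellinger criterion, one such change reveals the state exactly when $\sum_kT_k^2=\infty$.

**Theorem 3.** *In the model (6.1), suppose that $\Delta_j$ has a constant weak sign for all large $j$. Suppose also that $d_0$ lies outside the closed interval between the two full-information actions. Then, for every $\delta\in(0,1)$ and every optimal policy,*
$$\mathbb P(\text{learning is complete})=\begin{cases}1&\text{if }\sum_kT_k^2=\infty,\\[2pt]0&\text{if }\sum_kT_k^2<\infty.\end{cases}$$

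The proof is in Appendix C. The DM may change her action in every period, yet she identifies the state only when one change would have sufficed. If $|\Delta_j|$ is of exact order $j^{-r}$ with $r>1$, learning is complete if and only if $r\le3/2$. Weights $w_j=j^{-r}$ satisfy Assumption C if and only if $r>3/2$.

Finally, neither the patience condition in Theorem 2(i) nor the restriction to convergent actions in Theorem 2(ii) can be dropped. Let $n=1$ and $d_0=1$, and write $v_t=2d_t-1\in[-1,1]$. Let $\theta=\pm1/4$ with equal probabilities, and let $\varepsilon_t$ be i.i.d. standard normal. The signal and the payoff are
$$x_t=\theta(v_t-v_{t-1})+\varepsilon_t\qquad\text{and}\qquad x_t-\tfrac14v_t^2-(v_t+2v_{t-1})^2.\tag{6.2}$$

**Proposition 3.** *In the model (6.2), under every optimal policy, learning is complete with probability one if $\delta$ is close to zero, and with probability zero if $\delta$ is close to one. The first conclusion also holds for the payoffs (4.3) with $(\lambda,\kappa)$ sufficiently small.*

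The proof is in Appendix C. The impatient DM overcorrects forever, and her oscillations reveal the state. The patient DM stabilises her action. Results on patient learners, such as those of Aghion et al. (1991) and Fudenberg and He (2026), show in their settings that payoffs approach the full-information level. Proposition 3 shows that, with delayed effects, patience can nevertheless prevent complete learning.

## 7 Appendix A: Proof of Theorem 1

The letter $C$ denotes finite constants that may change from line to line. For a plan $c$ and an action $a$, put $z^k=(c_k-a,\dots,c_0-a,0,0,\dots)$. Exchanging the order of summation gives
$$\sum_k\delta^k\|z^k\|^2=\frac{|c-[a]|_\delta^2}{1-\delta\rho}.\tag{7.1}$$

**Lemma 1.** *Suppose that $(m,a)$ satisfies (R1) with constant $\alpha$, and that $U_m$ satisfies (3.2) with constant $\beta$. Let $B=\beta\sqrt\rho/(1-\delta\rho)$. Then, for every history $y$ and plan $c$,*
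$$\Pi_m([a]\,|\,y)-\Pi_m(c\,|\,y)\ge\alpha|c-[a]|_\delta^2-B\,\|y-[a]\|\,|c-[a]|_\delta.$$

*Proof.* For $y=[a]$ this is (R1). Replacing $[a]$ by $y$ changes the date-$k$ term on the left by a mixed second difference of $U_m$. Its two directions are $z^k$ and the sequence $y-[a]$ preceded by $k+1$ zeros. By (3.2), its absolute value is at most $\beta\|z^k\|\rho^{(k+1)/2}\|y-[a]\|$. Sum with weights $\delta^k$, and apply the Cauchy–Schwarz inequality and (7.1). ∎

Let $\mathbf d_t=(d_t,d_{t+1},\dots)$ be the realised continuation. Define
$$\ell_t=W_{m_t}(d^{t-1})-\Pi_{m_t}(\mathbf d_t\,|\,d^{t-1})\ge0,\qquad I_t^2=\mathbb E_t\sum_k\delta^k|m_{t+k}-m_t|^2.$$
By (3.1),
$$\sum_t\mathbb EI_t^2<\infty.\tag{7.2}$$

**Lemma 2.** *Let $a_t$ be an $\mathcal F_t$-measurable action. Put $Z_t^2=\mathbb E_t|\mathbf d_t-[a_t]|_\delta^2$, $Y_t=\|d^{t-1}-[a_t]\|$ and $K=L/\sqrt{1-\delta\rho}$. Then*
$$\mathbb E_t\ell_t\le KI_tZ_t.\tag{7.3}$$
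*On the event that $(m_t,a_t)$ satisfies the hypotheses of Lemma 1, we also have*
$$\alpha Z_t\le BY_t+KI_t.\tag{7.4}$$

*Proof.* Since $d^{t+k}$ is $\mathcal F_{t+k}$-measurable, $\mathbb E_tu(\theta,d^{t+k})=\mathbb E_t\langle m_{t+k},\psi(d^{t+k})\rangle$. So (4.1) gives
$$\mathbb E_t\ell_t\le\mathbb E_t\sum_k\delta^k\langle m_{t+k}-m_t,\psi(d^{t+k})\rangle.$$
The vector $\psi(a_t,\dots,a_t,d^{t-1})$, with $k+1$ entries $a_t$, is $\mathcal F_t$-measurable. Subtracting it from $\psi(d^{t+k})$ therefore leaves the expectation unchanged. The difference has norm at most $L\|z^k\|$, where $z^k$ is formed from $\mathbf d_t$ and $a_t$. The Cauchy–Schwarz inequality and (7.1) give (7.3).

Next, $W_{m_t}(d^{t-1})\ge\Pi_{m_t}([a_t]\,|\,d^{t-1})$. Lemma 1 and Jensen's inequality thus give $\mathbb E_t\ell_t\ge\alpha Z_t^2-BY_tZ_t$. Combining this with (7.3) gives (7.4). ∎

Given a Lipschitz map $f:\mathcal H\to A$, we set $a_t=f(m_t)$ for $t\ge1$ and $a_t=d_0$ for $t\le0$. We write $e_t=d_t-a_t$, which vanishes for $t\le0$. By (3.1) and the boundedness of $A$,
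$$\sum_{t\in\mathbb Z}\mathbb E|a_{t+k}-a_t|^2\le C|k|,\qquad k\in\mathbb Z.\tag{7.5}$$

### 7.1 Proof of part (i)

Let $M$ be the closed convex hull of $\phi(\Theta)$, so that $m_t\in M$ *a.s.* The concavity condition and (3.2) are preserved by mixtures and limits. They therefore hold for every $U_m$ with $m\in M$. By (3.3),
$$\Gamma:=\frac{\alpha}{\sqrt{1-\delta}}-\frac{B}{\sqrt{1-\rho}}>0.$$

Brouwer's theorem, applied to $a\mapsto\mathrm{Proj}_A(a+G_m(a))$, gives a solution $a$ of (4.2). The function $\Pi_m(c\,|\,[a])+\alpha|c|_\delta^2$ is concave in $c$. Hence every solution of (4.2) satisfies (R1) with constant $\alpha$, and is a steady state.

Let $a$ and $a'$ be steady states for $m,m'\in M$. Lemma 1 with $y=c=[a']$ gives
$$\Pi_m([a]\,|\,[a'])-\Pi_m([a']\,|\,[a'])\ge\frac{\Gamma|a-a'|^2}{\sqrt{1-\delta}}.$$
Replacing $m$ by $m'$ makes the left side nonpositive and changes it by at most $C|m-m'||a-a'|$. Thus $|a-a'|\le C|m-m'|$. The steady state $f(m)$ is therefore unique and Lipschitz on $M$. Extend $f$ to $\mathcal H$ by first projecting onto $M$.

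Let $S_N^2=\sum_{t=1}^N\mathbb E|e_t|^2$. Since $e_t$ is bounded,
$$\sum_{t=1}^N\sum_{k\ge0}\delta^k\,\mathbb E|e_{t+k}|^2\ge\sum_{t=1}^N\frac{1-\delta^t}{1-\delta}\,\mathbb E|e_t|^2\ge\frac{S_N^2}{1-\delta}-C.$$
Write $d_{t+k}-a_t=e_{t+k}+(a_{t+k}-a_t)$ for $k\in\mathbb Z$. Minkowski's inequality and (7.5) then give
$$\Big(\sum_{t=1}^N\mathbb EZ_t^2\Big)^{1/2}\ge\frac{S_N}{\sqrt{1-\delta}}-C,\qquad\Big(\sum_{t=1}^N\mathbb EY_t^2\Big)^{1/2}\le\frac{S_N}{\sqrt{1-\rho}}+C.$$
Apply Minkowski's inequality to (7.4), and use these two bounds and (7.2). We obtain $\Gamma S_N\le C$ with $C$ independent of $N$. ∎

### 7.2 Proof of part (ii)

Fix $m^\circ\in\mathcal H$ and a regular steady state $a^\circ$ for it. Below, "free" and $U_{ij}$ refer to this pair, and $\alpha$ is its constant in (R1).

*Step 1: nearby steady states.* The map $G_m(a)$ is linear in $m$ and continuously differentiable in $a$. Its derivative in $a$ at $(m^\circ,a^\circ)$ is $\Phi(1)$. By (R3) and the implicit function theorem, there is a Lipschitz map $f$ on a closed ball $\mathcal B$ around $m^\circ$ such that:

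- $f(m^\circ)=a^\circ$;
- $f(m)$ agrees with $a^\circ$ in the non-free coordinates;
- the free coordinates of $G_m(f(m))$ vanish.

We claim that, if $\mathcal B$ is small, each pair $(m,f(m))$ satisfies (R1) with constant $\alpha/2$. Let $a=f(m)$, take a plan $c$, and put $z_k=c_k-a$. Taylor's formula gives
$$\Pi_m(c\,|\,[a])-\Pi_m([a]\,|\,[a])=\sum_k\delta^kG_m(a)\cdot z_k+\sum_k\delta^k\int_0^1(1-r)\,D^2U_m([a]+rz^k)[z^k,z^k]\,dr.\tag{7.6}$$

Fix a small $\eta>0$. If $\mathcal B$ is small enough, the plan $c^\circ_k=a^\circ+(1-\eta)z_k$ is feasible for every $c$. Compare (7.6) with the same formula for $(m^\circ,a^\circ,c^\circ)$.

The free coordinates contribute nothing to either first-order term. For a non-free coordinate $l$, (4.2) gives $G^l_{m^\circ}(a^\circ)z_k^l\le0$. Also, (R2) gives $G^l_m(a)/G^l_{m^\circ}(a^\circ)\ge1-\eta$ when $\mathcal B$ is small. Hence
$$G_m(a)\cdot z_k\le(1-\eta)\,G_{m^\circ}(a^\circ)\cdot z_k.$$
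Since $D^2\psi$ is bounded and Lipschitz, the second-order terms differ by at most $C(\eta+|m-m^\circ|)|z|_\delta^2$. Using (R1) at $(m^\circ,a^\circ)$, we find that (7.6) is at most
$$-\big[\alpha(1-\eta)^2-C\eta-C|m-m^\circ|\big]\,|z|_\delta^2.$$
Choosing first $\eta$ and then $\mathcal B$ small proves the claim.

Extend $f$ to $\mathcal H$ by first projecting onto $\mathcal B$. Condition (3.2) holds on $\mathcal B$ with $\beta=L\sup_{\mathcal B}|m|$. So Lemma 2 gives
$$\mathbb E_t\ell_t\le CI_t(Y_t+I_t)\quad\text{on }\{m_t\in\mathcal B\}.\tag{7.7}$$

*Step 2: the error in the Euler equation.* For a two-sided path of actions $\xi=(\xi_k)_{k\in\mathbb Z}$, indexed by calendar time, define
$$\mathcal G_m(\xi)=\sum_{i\ge0}\delta^i\partial_iU_m(\xi_i,\xi_{i-1},\dots),\qquad|\xi|_*^2=\sum_{k\in\mathbb Z}\rho^{|k|/2}|\xi_k|^2.$$
Thus $\mathcal G_m(\xi)$ is the gradient in $\xi_0$ of the discounted payoff from date $0$ on, and $\mathcal G_m([a])=G_m(a)$.

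We have $\|(\xi_i,\xi_{i-1},\dots)\|\le\rho^{-i/4}|\xi|_*$, and a unit change at lag $i$ has norm $\rho^{i/2}$. Assumption A therefore implies that $\mathcal G_m$ has a bounded and Lipschitz derivative with respect to $|\cdot|_*$, with constants at most $C|m|$.

Choose $\varepsilon_0>0$ such that $1/\varepsilon_0$ is a Lipschitz constant of $\mathcal G_m$ for all $m\in\mathcal B$. Put
$$\mathcal N_m(\xi)=\mathrm{Proj}_A\big(\xi_0+\varepsilon_0\mathcal G_m(\xi)\big)-\xi_0.$$
This map is Lipschitz in $\xi$, uniformly over $m\in\mathcal B$. The projection inequality gives $\varepsilon_0\,\mathcal G_m\cdot\mathcal N_m\ge|\mathcal N_m|^2$. Replacing $\xi_0$ by $\xi_0+\mathcal N_m(\xi)$ therefore raises the discounted payoff by at least
$$\mathcal G_m\cdot\mathcal N_m-\frac{|\mathcal N_m|^2}{2\varepsilon_0}\ge\frac{|\mathcal N_m|^2}{2\varepsilon_0}.$$
Along the realised path this gain cannot exceed $\ell_t$. With $R_t=\mathcal N_{m_t}\big((d_{t+k})_{k\in\mathbb Z}\big)$, we get
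$$|R_t|^2\le2\varepsilon_0\ell_t\quad\text{on }\{m_t\in\mathcal B\}.\tag{7.8}$$

*Step 3: linearisation.* Near $(m^\circ,[a^\circ])$, the free coordinates of $\mathcal N_m(\xi)$ are those of $\varepsilon_0\mathcal G_m(\xi)$. By (R2) and (4.2), the other coordinates are those of $a^\circ-\xi_0$.

Define a linear operator $\Lambda$ on two-sided sequences as follows. The free coordinates of $(\Lambda z)_t$ are those of $\varepsilon_0\sum_{i,j}\delta^iU_{ij}z_{t+i-j}$, and the other coordinates are those of $-z_t$. Then $|(\Lambda z)_0|\le C|z|_*$.

Let $\varepsilon$ be small, and suppose that $|m-m^\circ|\le\varepsilon$, $\sup_k|z_k|\le C\varepsilon$, and $[f(m)]+z$ is feasible. Since $\mathcal N_m([f(m)])=0$ and the derivative of $\mathcal G$ is Lipschitz,
$$\big|\mathcal N_m([f(m)]+z)-(\Lambda z)_0\big|\le C\varepsilon|z|_*.\tag{7.9}$$

The operator $\Lambda$ is a convolution. Its symbol is continuous on the unit circle and block triangular, with diagonal blocks $\varepsilon_0\Phi_F(\zeta)$ and minus the identity. By (R3) and Parseval's identity, every finitely supported $z$ satisfies
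$$\sum_{t\in\mathbb Z}|z_t|^2\le C\sum_{t\in\mathbb Z}|(\Lambda z)_t|^2.\tag{7.10}$$

*Step 4: summation.* Fix integers $1\le t_0<t_1$ and a small $\varepsilon>0$. The constants below do not depend on $t_0$, $t_1$ or $\varepsilon$. Let
$$\tau=\inf\{t\ge t_0:|m_t-m^\circ|>\varepsilon\text{ or }|d_t-a^\circ|>\varepsilon\},\qquad J=\{t:t_0\le t<\min(\tau,t_1)\}.$$
Then $\{t\in J\}\in\mathcal F_t$. Put $z_t=e_t\mathbf 1\{t\in J\}$, so that $|z_t|\le C\varepsilon$. Define
$$S^2=\sum_t|z_t|^2,\qquad q_t=|(z_{t+k})_k|_*,\qquad r_t=|(d_{t+k}-a_t-z_{t+k})_k|_*.$$

The entry $d_{t+k}-a_t-z_{t+k}$ equals $a_{t+k}-a_t$ when $t+k\in J$, and is bounded otherwise. Since $J$ is an interval, for each $k$ there are at most $2|k|$ dates $t$ such that exactly one of $t$ and $t+k$ lies in $J$. Together with (7.5), this gives
$$\sum_{t\in\mathbb Z}q_t^2\le CS^2,\qquad\sum_{t\notin J}q_t^2\le C,\qquad\mathbb E\sum_{t\in J}r_t^2\le C.\tag{7.11}$$

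For $t\in J$ the path $(a_t+z_{t+k})_k$ is feasible. Indeed, its free coordinates are close to those of $a^\circ$, and its other coordinates are those of $d_{t+k}$ or of $a^\circ$. Its distance from the realised path is $r_t$. So (7.9) and the definition of $Y_t$ give
$$|(\Lambda z)_t|\le|R_t|+Cr_t+C\varepsilon q_t,\qquad Y_t\le C(q_t+r_t)\qquad(t\in J).\tag{7.12}$$
For $t\notin J$ we use $|(\Lambda z)_t|\le Cq_t$. Substituting into (7.10),
$$S^2\le C+C\sum_{t\in J}\big(|R_t|^2+r_t^2\big)+C\varepsilon^2S^2.$$

Fix $\varepsilon$ so small that the last term is at most $S^2/2$. Take expectations, and use (7.8), (7.7) and (7.12):
$$\mathbb ES^2\le C+C\,\mathbb E\sum_{t\in J}I_t(q_t+r_t+I_t)\le C+C(\mathbb ES^2)^{1/2}.$$
The second inequality follows from the Cauchy–Schwarz inequality, (7.2) and (7.11). As $\mathbb ES^2$ is finite, it is bounded independently of $t_1$. Hence $\sum_{t_0\le t<\tau}|e_t|^2<\infty$ *a.s.*, for every $t_0$.

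Suppose that $(m_t,d_t)$ converges to a point of the open set $\{|m-m^\circ|<\varepsilon,\ |a-a^\circ|<\varepsilon\}$. Then $\tau=\infty$ for some $t_0$, and so $\sum_t|e_t|^2<\infty$. Every regular pair has such a neighbourhood and such a map $f$. Since $\mathcal H\times A$ is a separable metric space, countably many of these neighbourhoods cover all regular pairs. ∎

## 8 Appendix B: Proof of Proposition 1

**Part (i).** Since $Z_t$ is bounded, (7.2) and (7.3) give $\mathbb E\ell_t\to0$. By Fatou's lemma, $\liminf_t\ell_t=0$ *a.s.* If $d_t\to a$, continuity gives
$$\ell_t\to W_{m_\infty}([a])-\Pi_{m_\infty}([a]\,|\,[a]).$$
This limit is therefore zero, so $a$ is a steady state for $m_\infty$.

**Part (ii).** The set of $(\theta,\lambda,\kappa,a)$ for which $a$ is a steady state that is not regular is Borel. Its projection on $(\theta,\lambda,\kappa)$ is analytic, hence universally measurable. By Fubini's theorem, it suffices to fix $\theta$ and show that all steady states are regular for almost every $(\lambda,\kappa)$.

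Let $G$ and $\Phi$ refer to the unperturbed payoff $u(\theta,\cdot)$. The perturbation (4.3) replaces $G$ by $G+\lambda$. It replaces $\Phi(\zeta)$ by
$$\Phi(\zeta)-\chi(\zeta)\big(\kappa_1+\kappa_2\,\omega(\zeta)\big)\,\mathrm{Id},$$
where
$$\chi(\zeta)=2(1-\zeta^{-1})(1-\delta\zeta),\qquad\omega(\zeta)=(1+\zeta^{-1})(1+\delta\zeta).$$

*Choice of $\lambda$.* Consider one of the finitely many relatively open faces of $A$. A steady state in this face solves $G^l(a)=-\lambda^l$ for all free $l$. By Sard's theorem, for almost every choice of the free coordinates of $\lambda$, the Jacobian $\Phi_F(1)$ is invertible at every solution. The solutions are then isolated, hence countable. For almost every choice of the remaining coordinates of $\lambda$, all of them satisfy (R2).

Thus, for almost every $\lambda$, all steady states belong to a countable list that does not depend on $\kappa$. Each member satisfies (R2). Since $\chi(1)=0$, each also satisfies (R3) at $\zeta=1$. Fix such a $\lambda$ and a member $a$ of the list.

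*Condition (R1).* Fix $\kappa_2$, and suppose that $a$ is a steady state for the coefficient $\kappa_1'$. Let $\kappa_1>\kappa_1'$ and put $c_{-1}=a$. Under $\kappa_1$, the loss from a plan $c$ relative to $[a]$ is at least
$$(\kappa_1-\kappa_1')\sum_k\delta^k|c_k-c_{k-1}|^2\ge(\kappa_1-\kappa_1')(1-\sqrt\delta)^2\,|c-[a]|_\delta^2.$$
The inequality holds because delaying $c-[a]$ by one period multiplies its norm by $\sqrt\delta$. So (R1) holds at $\kappa_1$. For each $\kappa_2$, there is therefore at most one $\kappa_1$ at which $a$ is a steady state that violates (R1).

*Condition (R3).* Let $|\zeta|=1$ and $\zeta\ne1$. Then (R3) fails at $\zeta$ only if $\kappa_1+\kappa_2\omega(\zeta)$ is an eigenvalue of $\Phi_F(\zeta)/\chi(\zeta)$. At $\zeta=-1$ we have $\omega=0$, so this excludes finitely many values of $\kappa_1$.

For $\zeta\ne\pm1$ we have $\mathrm{Im}\,\omega(\zeta)=-(1-\delta)\,\mathrm{Im}\,\zeta\ne0$. Each eigenvalue therefore excludes exactly one real pair $(\kappa_1,\kappa_2)$. Since $|U_{ij}|\le C\rho^{(i+j)/2}$, the matrix $\Phi_F/\chi$ is holomorphic near these points. The eigenvalues of a holomorphic matrix function are locally holomorphic outside a discrete set (Kato (1966), Section II.1). Hence the excluded pairs lie on countably many smooth curves and points, which form a null set.

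Taking the union over the countable list completes the proof. ∎

## 9 Appendix C: Remaining proofs

**Proof of Proposition 2.** *Step 1.* Define
$$\Omega_0=\Big\{\sum_{t\ge1}\Big(\sum_{j\ge1}w_j|d_t-d_{t-j}|\Big)^2<\infty\Big\}.$$
With $a_t$ and $e_t$ as in Appendix A, Minkowski's inequality bounds the square root of the sum in braces by
$$2\Big(\sum_{j\ge1}w_j\Big)\Big(\sum_t|e_t|^2\Big)^{1/2}+\sum_{j\ge1}w_j\Big(\sum_t|a_t-a_{t-j}|^2\Big)^{1/2}.$$
By (7.5), the second term has expectation at most $C\sum_j\sqrt j\,w_j<\infty$. Hence $\Omega_0$ occurs almost surely on $\{\sum_t|e_t|^2<\infty\}$.

*Step 2.* Let $P_\theta$ be the law of all actions and signals in state $\theta$, and suppose that $s(\theta)=s(\theta')$. Actions and outside signals have the same conditional distributions in the two states. For $x_t$, compare both states with the constant history $[d_t]$, where they agree by (5.1). This gives
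$$H\big(Q_\theta(\cdot\,|\,d^t),Q_{\theta'}(\cdot\,|\,d^t)\big)\le(C_\theta+C_{\theta'})\sum_{j\ge1}w_j|d_t-d_{t-j}|.$$
By the Hellinger criterion, $P_\theta$ and $P_{\theta'}$ are equivalent on $\Omega_0$. This holds for every such pair of states.

Now condition on $s(\theta)$. Let $\nu$ be the conditional prior and let $P=\int P_\theta\,\nu(d\theta)$. For $\nu$-almost every $\theta$, the laws $P_\theta$ and $P$ are equivalent on $\Omega_0$. By Fubini's theorem, the joint law of the state and the data is equivalent to $\nu\otimes P$ on $\Theta\times\Omega_0$. It therefore has a strictly positive density there. For almost every data path in $\Omega_0$, the corresponding section of this density is the density of the posterior with respect to $\nu$. This is (5.2). ∎

**Proof of Theorem 3.** Replace the mean flow payoff by $b(d_t)-d_t\sum_j\delta^j\theta_j$. This changes the discounted total by an amount that does not depend on the policy, so the optimal policies are unchanged. The new payoff satisfies Assumptions A and B with $\beta=0$.

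By Theorem 1(i), $\sum_te_t^2<\infty$ and $d_t\to d_\infty=f(m_\infty)$ *a.s.* The steady state is monotone in the probability assigned to $\theta$. So $d_\infty$ lies between the two full-information actions, and $d_\infty\ne d_0$.

Let $D_t=\sum_j\Delta_jd_{t-j}$ be the difference between the mean signals in the two states. It is bounded, so the squared Hellinger distance at date $t$ lies between two positive multiples of $D_t^2$. By the Hellinger criterion, it suffices to show that, almost surely, $\sum_tD_t^2$ is finite if and only if $\sum_kT_k^2$ is finite. We use Hardy's inequality:
$$\sum_{N\ge1}\Big(\frac1N\sum_{k=1}^Nz_k\Big)^2\le4\sum_{k\ge1}z_k^2.$$

*Case 1: $\sum_kT_k^2<\infty$.* Let $T_k^*=\sum_{j>k}|\Delta_j|$. This equals $|T_k|$ for large $k$, so it is square-summable. Since $\sum_j\Delta_j=0$,
$$D_t=\sum_j\Delta_je_{t-j}-\sum_j\Delta_j(a_t-a_{t-j}).$$
The first term is square-summable in $t$, by Young's inequality.

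For the second term, let $\hat g(\omega)$ be the Fourier transform of the sequence $(a_t-a_{t-1})$ on $[-\pi,\pi]$, and let $V(\omega)=\mathbb E|\hat g(\omega)|^2$. The sequence $(a_t-a_{t-j})$ has transform $K_j\hat g$, where $K_j(\omega)=\sum_{k=0}^{j-1}e^{\mathrm ik\omega}$. We have $|K_j(\omega)|\le\min(j,\pi/|\omega|)$ everywhere, and $|K_j(\omega)|\ge2j/\pi$ for $|\omega|\le\pi/j$. Parseval's identity and (7.5) therefore give
$$\int_{|\omega|\le\pi/j}V(\omega)\,d\omega\le C/j.$$
On the band $\pi2^{-i}<|\omega|\le\pi2^{1-i}$, for $i\ge1$,
$$\sum_j|\Delta_j||K_j(\omega)|\le\sum_j|\Delta_j|\min(j,2^i)=2^i\,\overline T_{2^i},\qquad\text{where }\overline T_N=\frac1N\sum_{k=0}^{N-1}T_k^*.$$
Apply Parseval's identity to finite sums over $j$, add over the bands, and pass to the limit by Fatou's lemma. Since $\overline T_N$ is nonincreasing,
$$\mathbb E\sum_t\Big(\sum_j\Delta_j(a_t-a_{t-j})\Big)^2\le C\sum_{i\ge1}2^i\,\overline T_{2^i}^{\,2}\le C\sum_{N\ge1}\overline T_N^{\,2}.$$
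The last sum is finite by Hardy's inequality. Hence $\sum_tD_t^2<\infty$ *a.s.*

*Case 2: $\sum_kT_k^2=\infty$.* Exchanging the states if necessary, we may assume that $T_k$ is positive and nonincreasing for large $k$. Let $B_t=\sum_{k=0}^{t-1}T_k$. Then $B_t\to\infty$ and $\sum_{k<t}|T_k|=B_t+O(1)$. Also $B_t\ge tT_t-C$, so $2B_t\ge tT_t$ for large $t$.

Using $\sum_j\Delta_j=0$ and $d_t=d_0$ for $t\le0$,
$$\sum_{i=1}^tD_i=-\sum_{k=0}^{t-1}T_k(d_{t-k}-d_0)=-\big(d_\infty-d_0+o(1)\big)B_t.$$
The second equality holds because $T_k$ is bounded, $B_t\to\infty$ and $d_t\to d_\infty$. Hence, for large $t$,
$$\Big|\frac1t\sum_{i=1}^tD_i\Big|\ge\tfrac14|d_\infty-d_0|\,T_t.$$
Hardy's inequality now gives $\sum_tD_t^2=\infty$ *a.s.* ∎

**Proof of Proposition 3.** Under any constant action, the signal is standard normal in both states. So we may take $s$ constant, and timing is uncertain. Assumptions A and C hold, and Assumption B holds for $\delta$ close to one. For such $\delta$, Theorem 2(i) shows that complete learning has probability zero.

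Now let $\delta$ be small. The current expected payoff is strongly concave in $v_t$. It is maximized at the projection onto $[-1,1]$ of
$$\tfrac25\big(\mathbb E_t\theta-4v_{t-1}\big).$$
This maximizer is at most $-0.7$ when $v_{t-1}\ge1/2$, and at least $0.7$ when $v_{t-1}\le-1/2$.

Mean payoffs are bounded. By (4.1), the DM therefore gives up at most $C\delta/(1-\delta)$ of current expected payoff. Under the perturbation (4.3), she gives up at most a further $C(|\lambda|+|\kappa|)$ of the unperturbed current payoff. If these amounts are small, $v_t$ is within $0.2$ of the maximizer above.

Since $v_0=1$, induction shows that $v_t$ alternates in sign with $|v_t|\ge1/2$. The mean signals in the two states then differ by at least $1/2$ in every period. By the Hellinger criterion, learning is complete with probability one. ∎
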